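\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\alg}[1]{\textup{\textsf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Near-optimal quantum testers for $k$-wise closeness\\ of probability distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two distributions over $\{0,1\}^n$ are $k$-wise indistinguishable if they have the same marginal on every set of $k$ coordinates. We introduce \emph{$k$-wise closeness testing}: decide whether two unknown distributions are $k$-wise indistinguishable or $\eps$-far from every such pair. This merges the closeness and $k$-wise uniformity problems of Luo, Wang and Li (2024), whose method solves it with $O(n^{k/2}/\eps)$ quantum queries. For every constant $k\ge2$ we prove the following.
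\begin{itemize}
\item The quantum query complexity is $\widetilde\Theta(n^{(k-1)/2}/\eps)$, for all $\eps$ below a constant. In particular, all pairwise marginals can be compared with $\tO(\sqrt n/\eps)$ queries.
\item A classical tester needs $\Omega(n^{2(k-1)/3}/\eps^{4/3}+n^{(k-1)/2}/\eps^2)$ samples, so the quantum advantage is polynomial in both $n$ and $1/\eps$.
\end{itemize}
The tester uses a quantum walk to detect the fourth moment of the differences of Fourier coefficients, at nearly the price that amplitude estimation pays for the second moment. The Bohnenblust--Hille inequality turns this into a saving of $\sqrt n$.
\end{abstract}

\section{Introduction}

A quantum algorithm that can run and reverse the process generating a distribution can often test that distribution faster than sampling allows. Luo, Wang and Li~\cite{LWL} gave short testers of this kind for two properties. One is \emph{closeness}, the equality of two unknown distributions. The other is \emph{$k$-wise uniformity}, which says that one unknown distribution over $\{0,1\}^n$ looks uniform on any $k$ coordinates.

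There is a natural property between the two: two unknown distributions look \emph{like each other} on any $k$ coordinates. Bogdanov, Ishai, Viola and Williamson~\cite{BIVW} call such distributions $k$-wise indistinguishable. This is the privacy condition of secret sharing. If $p$ and $q$ are the distributions of the shares of two secrets, it says that no $k$ parties can tell which secret was shared. We have not found the corresponding testing problem in the literature, in either the classical or the quantum setting.

The two circuits of~\cite{LWL} combine to test this property with $O(n^{k/2}/\eps)$ queries. That bound looks hard to beat. There are about $n^k$ parities to compare, and a pair can be $\eps$-far because of a single one, so the problem appears to contain an unstructured search over $n^k$ items. We show that the true complexity is nevertheless smaller by a factor of about $\sqrt n$.

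\subsection{Query-Access Model and Problem Formulation}

We use the access model of~\cite{GL,LWL}.

\begin{definition}[Purified Quantum Query-Access]
An oracle for a distribution $p$ on a finite set $\Omega$ is a unitary $U_p$ with
\[
U_p\ket0_A\ket0_B=\sum_{x\in\Omega}\sqrt{p_x}\ket{\phi_x}_A\ket x_B ,
\]
where the states $\ket{\phi_x}$ are orthonormal. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled. A tester must succeed with probability at least $2/3$ for every such oracle, whatever the dimension of $A$.
\end{definition}

Only queries are counted, and we make no claim about gate complexity.

\begin{definition}[$k$-Wise Indistinguishability]
Distributions $p,q$ over $\{0,1\}^n$ are $k$-wise indistinguishable if their marginals on $S$ coincide for every $S\subseteq[n]$ of size $k$. For an arbitrary pair, let
\[
\dist_k(p,q)=\min\bigl\{d_{\rm TV}(p,p')+d_{\rm TV}(q,q') : p',q'\text{ are $k$-wise indistinguishable}\bigr\}.
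\]
\end{definition}

\begin{problem}[$k$-Wise Closeness Testing]
Given $\eps\in(0,1)$ and oracles for distributions $p,q$ over $\{0,1\}^n$, distinguish $\dist_k(p,q)=0$ from $\dist_k(p,q)\ge\eps$.
\end{problem}

For $k=n$ this is ordinary closeness testing. For uniform $q$ the yes-instances are the $k$-wise uniform distributions. The no-instances are then fewer than in $k$-wise uniformity testing, because $\dist_k$ allows both distributions to move.

\subsection{Contributions}

In Theorems~\ref{thm:upper}--\ref{thm:classical}, a tilde hides powers of $\log(n/\eps)$, and implicit constants may depend on $k$. Our first result is the tester.

\begin{theorem}[{\normalfont $k$-Wise Closeness Tester}]\label{thm:upper}
For every constant $k\ge2$, $k$-wise closeness can be tested with $\tO(n^{(k-1)/2}/\eps)$ quantum queries.
\end{theorem}

Up to logarithmic factors, it is optimal in $n$ and $\eps$ jointly.

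\begin{theorem}[{\normalfont Quantum Lower Bound}]\label{thm:lower}
For every constant $k\ge2$ there is $\eps_k>0$ such that, for all sufficiently large $n$ and all $\eps\le\eps_k$, $k$-wise closeness testing requires $\tOm(n^{(k-1)/2}/\eps)$ quantum queries.
\end{theorem}

No classical tester can match it.

\begin{theorem}[{\normalfont Classical Lower Bound}]\label{thm:classical}
For $k,n,\eps$ as in Theorem~\ref{thm:lower}, $k$-wise closeness testing requires $\Omega(n^{2(k-1)/3}/\eps^{4/3}+n^{(k-1)/2}/\eps^2)$ classical samples.
\end{theorem}

Table~\ref{tab} compares these bounds with what earlier methods give for the problem. The upper bounds from earlier methods are explained at the end of Section~\ref{sec:upper}.

\begin{table}[htbp]
\centering\small
\renewcommand\arraystretch{1.6}
\caption{Bounds for $k$-wise closeness testing, for constant $k\ge2$.}\label{tab}
\begin{tabular}{cccc}
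\toprule
Type & Source & Upper bound & Lower bound\\
\midrule
Classical & Empirical estimates & $O(\frac{n^{k-1}\log n}{\eps^2})$ & /\\
 & This work & / & $\Omega(\frac{n^{2(k-1)/3}}{\eps^{4/3}}+\frac{n^{(k-1)/2}}{\eps^2})$\\
\midrule
Quantum & Method of~\cite{LWL} & $O(\frac{n^{k/2}}{\eps})$ & $\Omega(\frac1\eps)$\\
 & This work & $\tO(\frac{n^{(k-1)/2}}{\eps})$ & $\tOm(\frac{n^{(k-1)/2}}{\eps})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

Let $\mu_1,\dots,\mu_M$ be the means of $M$ bounded functions of a sample. The method of~\cite{LWL} distinguishes $\mu=0$ from $(\frac1M\sum_j\mu_j^2)^{1/2}\ge\delta$ with $O(1/\delta)$ queries. We show that $\tO(1/\delta)$ queries suffice under the weaker promise $(\frac1M\sum_j\mu_j^4)^{1/4}\ge\delta$. The Bohnenblust--Hille inequality implies that the low-degree Fourier coefficients of a far pair differ in $\ell^{2k/(k-1)}$-norm. Since $2k/(k-1)\le4$ exactly when $k\ge2$, Theorem~\ref{thm:upper} follows. For $k=2$ the inequality is Littlewood's $4/3$ inequality, and the exponent $4$ is used in full.

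The fourth-moment tester reduces to detecting a single large mean. For this we store a list of samples and update one entry per step, as in Ambainis's quantum walk~\cite{Amb}. The samples are tilted along about $\sqrt M$ of the functions at once, so every update serves all of these functions. The analysis is a path argument in the spirit of electric-network walks~\cite{Bel13}.

For the lower bounds, we show that about $n^{k-1}$ random points of the cube can be approximately interpolated by a bounded polynomial of degree $k$. Hence a random map embeds ordinary closeness testing on that many points into our problem. The quantum lower bound that we need for ordinary closeness is proved in the appendix.

\subsection{Related Works}

\paragraph{Classical distribution property testing}
Chan~\textit{et al.}~\cite{CDVV} determined the sample complexity of closeness testing. Testing $k$-wise uniformity was studied by Alon~\textit{et al.}~\cite{AAK} and by O'Donnell and Zhao~\cite{OZ}, who bound the distance to that property by duality. Exact and approximate $k$-wise indistinguishability were studied in~\cite{BIVW,BW}. Bun, Desai and Ferreira Pinto~\cite{BDF} consider identity testing with distance measured by a class of bounded distinguishers. Our distance also has this form (Lemma~\ref{lem:dual}), but our testers must accept many pairs with $p\ne q$. Eskenazis and Ivanisvili~\cite{EI} used the Bohnenblust--Hille inequality to save samples in learning low-degree functions.

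\paragraph{Quantum distribution property testing}
For closeness on $N$ points, the upper bound $O(\sqrt N/\eps)$ of~\cite{LWL} sharpened that of Gily\'en and Li~\cite{GL}. Canonne, Kothari and O'Donnell~\cite{CKO} do better when one distribution is known. Chen, Wang and Zhang~\cite{CWZ} prove the lower bound $\Omega(N^{1/3}/\eps^{2/3}+N^{1/4}/\eps)$, which is too weak for Theorem~\ref{thm:lower}. Lower bounds near $\sqrt N$ for the harder task of estimating the distance appear in~\cite{BKT,CWZ}. Recent general lower-bound methods are given in~\cite{Bel26,KMSS}. Estimating all of $M$ means to precision $\delta$ takes $\widetilde\Theta(\sqrt M/\delta)$ queries for small $\delta$~\cite{vA,HWM}, so our tester cannot afford to estimate the coefficients that it tests.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$, $M^n_k=\sum_{i=1}^k\binom ni\le n^k$ and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. A function $f=\sum_S\hat f(S)\chi_S$ has degree at most $k$ if $\hat f(S)=0$ whenever $|S|>k$. We write $\E_pf$ for the mean of $f$ under $p$, and $\log$ for the binary logarithm.

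\subsection{Bounded Polynomials}

The distance $\dist_k$ has a standard dual description. Let
\[
D_k(p,q)=\max\{\E_pf-\E_qf:\deg f\le k,\ \|f\|_\infty\le1\}.
\]

\begin{lemma}\label{lem:dual}
$D_k(p,q)/2\le\dist_k(p,q)\le D_k(p,q)$.
\end{lemma}

\begin{proof}
A pair is $k$-wise indistinguishable exactly when it gives equal means to all polynomials of degree at most $k$. This implies the first inequality.

Put $D=D_k(p,q)$. By the Hahn--Banach theorem there is a signed measure $\nu$ with $\|\nu\|_1=D$ that agrees with $p-q$ on these polynomials. Its total mass is zero, so its positive and negative parts $\nu^\pm$ each have mass $D/2$. The distributions $(p+\nu^-)/(1+D/2)$ and $(q+\nu^+)/(1+D/2)$ are $k$-wise indistinguishable. They are within total variation distance $D/2$ of $p$ and $q$, respectively.
\end{proof}

We use the following form of the inequality of Littlewood~\cite{Lit} and Bohnenblust and Hille~\cite{BH}.

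\begin{theorem}[Boolean Bohnenblust--Hille Inequality~\cite{DMP}]\label{thm:BH}
For each $k$ there is $B_k\ge1$, independent of $n$, such that every $f\colon\{0,1\}^n\to\mathbb R$ of degree at most $k$ satisfies
\[
\Bigl(\sum_S|\hat f(S)|^{\frac{2k}{k+1}}\Bigr)^{\frac{k+1}{2k}}\le B_k\|f\|_\infty .
\]
\end{theorem}

\subsection{Quantum Subroutine}

We need amplitude amplification~\cite{BBHT} on an unknown input state, as in~\cite{MW}. One outcome of each two-outcome measurement below is called the \emph{alarm}.

\begin{lemma}\label{lem:energy}
Suppose a measurement with alarm operator $0\le H\le I/2$ can be performed coherently with $O(1)$ queries. For each integer $T\ge1$ there is a measurement \alg{Energy-Test}$(H,T)$ that uses $O(T)$ queries and whose alarm operator $E$ satisfies
\[
\tfrac14(I-\Pi_{\rm low})\le E\le4T^2H .
\]
Here $\Pi_{\rm low}$ projects onto the eigenspaces of $H$ with eigenvalue below $1/T^2$.
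\end{lemma}

\begin{proof}
Write $H=\bra0V^\dagger\Pi V\ket0$, where $V$ is unitary, $\Pi$ is a projector and $\ket0$ is an ancilla. Let $G=(2\ket0\!\bra0-I)V^\dagger(I-2\Pi)V$. Choose $r\in\{0,\dots,T-1\}$ uniformly, apply $VG^r$, and measure $\Pi$.

If $Hy=(\sin^2\alpha)y$, the usual two-dimensional calculation gives
\[
\Pi VG^r\ket{y,0}=\frac{\sin((2r+1)\alpha)}{\sin\alpha}\,\Pi V\ket{y,0},
\]
which is read as zero when $\alpha=0$. These vectors are orthogonal for orthogonal eigenvectors $y$. So $y$ is an eigenvector of $E$ with eigenvalue
\[
\frac1T\sum_{r<T}\sin^2((2r+1)\alpha)=\frac12-\frac{\sin4T\alpha}{4T\sin2\alpha}.
\]
The left side is at most $4T^2\sin^2\alpha$. If $T^{-2}\le\sin^2\alpha\le1/2$, then $\sin2\alpha\ge1/T$ and the right side is at least $1/4$.
\end{proof}

\section{Quantum Tester for the Fourth Moment}

In this section $p$ is a distribution on any finite set $\Omega$, the functions $f_1,\dots,f_M\colon\Omega\to[-1,1]$ are known, and $\mu_j=\E_pf_j$. We fix $\delta\in(0,1]$, and a tilde hides powers of $\log(2M/\delta)$.

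\subsection{Detecting One Large Mean}

\begin{lemma}\label{lem:max}
One can distinguish $\mu=0$ from $\max_j|\mu_j|\ge\delta$ with $\tO(M^{1/4}/\delta)$ queries.
\end{lemma}

We first describe the tester. Let $K=\lceil\sqrt M\rceil$. After repeating some functions, split the list into $K$ blocks of $K$ functions each. Set
\[
m=2\Bigl\lceil\frac{C_1\log(2M)}\delta\Bigr\rceil,\qquad T=\lceil C_2m\sqrt K\rceil,\qquad t=\bigl\lceil C_3m\sqrt{K\log(2Km)}\bigr\rceil ,
\]
where $C_1,C_2,C_3$ are large absolute constants, chosen in this order.

\paragraph{Tilted samples}
A \emph{label} $\theta=(\theta_1,\dots,\theta_K)$ has one letter for each block. The letter $\theta_b$ is either $\bot$ or a pair $(j_b,s_b)$, with $j_b$ in block $b$ and $s_b\in\{\pm1,\dots,\pm m\}$. Under the distribution $\pi$ the letters are independent. Each equals $\bot$ with probability $0.99$ and is otherwise uniform. Define
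\[
X_\theta=\sum_{b:\theta_b\ne\bot}s_bf_{j_b},\qquad w_\theta=1+\tau(X_\theta/t),\qquad Z_\theta=\E_pw_\theta ,
\]
where $\tau$ clips a real number to $[-\frac12,\frac12]$. Thus $w_\theta$ and $Z_\theta$ take values in $[\frac12,\frac32]$. Let $\psi=U_p\ket0\ket0$, regard $w_\theta$ as a diagonal operator on the sample register, and put
\[
\psi_\theta=\sqrt{w_\theta/Z_\theta}\,\psi .
\]

To prepare $\psi_\theta$, prepare $\psi$, set a flag with amplitude $\sqrt{w_\theta}/2$, and run one round of amplitude amplification. This takes three queries. The flagged part is $a_\theta\psi_\theta$, where
\begin{equation}\label{eq:a}
a_\theta=\tfrac12\sqrt{Z_\theta}\,(3-Z_\theta),\qquad 1-a_\theta^2=\tfrac14(Z_\theta-1)^2(4-Z_\theta)\le(Z_\theta-1)^2 .
\end{equation}

\paragraph{Two checks}
The tester holds a label and $t$ copies of the oracle's registers. We write its vectors as $z=\sum_\theta\ket\theta z_\theta$.

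The first check asks whether a random copy is in the state $\psi_\theta$. Its alarm operator is $D=\sum_\theta\ket\theta\!\bra\theta\otimes D_\theta$, where
\[
D_\theta=\frac1t\sum_{l=1}^t(d_\theta)_l,\qquad d_\theta=(2w_\theta)^{-1/2}\bigl(I-\ket\psi\!\bra\psi\bigr)(2w_\theta)^{-1/2}.
\]
Since $(2w_\theta)^{-1/2}$ is a known contraction, this check costs $O(1)$ queries. For every $v$,
\[
\langle v,d_\theta v\rangle=\tfrac12\min_{c\in\mathbb C}\|w_\theta^{-1/2}v-c\psi\|^2\ge\tfrac13\min_{c\in\mathbb C}\|v-c\psi_\theta\|^2 .
\]
Consequently
\begin{equation}\label{eq:gap}
D_\theta\psi_\theta^{\otimes t}=0,\qquad I-(\ket{\psi_\theta}\!\bra{\psi_\theta})^{\otimes t}\le3tD_\theta .
\end{equation}

The second check compares different labels and uses no queries. A \emph{$b$-fiber} is a maximal set of labels that agree outside block $b$. Let $P_b$ project onto the vectors $z$ with the following property: for each $b$-fiber there is a vector $u$ such that
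\begin{equation}\label{eq:fiber}
z_\theta=\sqrt{\pi(\theta)}\,(\sqrt{w_\theta})^{\otimes t}u\qquad\text{for all $\theta$ in the fiber.}
\end{equation}
This projector does not depend on the oracle. With $A=\sum_b(I-P_b)$, the second alarm operator is $Q=A(I+A)^{-1}$. The function $x/(1+x)$ is operator monotone, so for every $b$,
\begin{equation}\label{eq:Q}
\tfrac12(I-P_b)\le Q\le A .
\end{equation}

Let $H=(D+Q)/4$. Then $0\le H\le I/2$, and $H$ is measured by running each check with probability $1/4$.

\begin{algorithm}[htb]
\caption{Tester for one large mean.}\label{alg:max}
\begin{algorithmic}[1]
\Require An oracle for $p$; functions $f_1,\dots,f_M$; $\delta\in(0,1]$.
\Ensure \textbf{YES} if $\mu=0$, and \textbf{NO} if $\max_j|\mu_j|\ge\delta$.
\State Prepare $\sum_\theta\sqrt{\pi(\theta)}\ket\theta$.
\State Controlled on $\theta$, prepare $t$ copies of $\psi_\theta$. Raise an alarm unless all $t$ flags are set.
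\State If there was no alarm, run \alg{Energy-Test}$(H,T)$.
\State Repeat Steps 1--3 a large constant number of times. Output \textbf{NO} if more than $1/8$ of the rounds raise an alarm, and \textbf{YES} otherwise.
\end{algorithmic}
\end{algorithm}

Both checks are passed by the vector with amplitude $\sqrt{\pi(\theta)Z_\theta^t}$ on $\ket\theta\psi_\theta^{\otimes t}$. If $\mu=0$, then $Z_\theta^t\approx1$ for typical labels, and the prepared state has nearly these amplitudes. If some $|\mu_i|$ is large, then $Z_\theta^t$ grows exponentially along the letters $(i,s)$, and the checks detect the mismatch.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
The part of the state that survives Step 2 is
\[
y=\sum_\theta\sqrt{\pi(\theta)}\,a_\theta^t\ket\theta\psi_\theta^{\otimes t}.
\]
A round therefore raises an alarm with probability $1-\|y\|^2+\langle y,Ey\rangle$. We show that this is at most $1/16$ if $\mu=0$, and at least $3/16$ if $\max_j|\mu_j|\ge\delta$.

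\textbf{Clipping is rare.} Let $X_\theta^{(b)}$ be $X_\theta$ without the term of block $b$. Let $G_b$ be the set of labels with
\[
\Pr_{x\sim p}\bigl[|X^{(b)}_\theta(x)|>t/4\bigr]\le\frac1{100Km}.
\]
It is a union of $b$-fibers. Under $\pi$, the signs of the numbers $s_b$ are independent and uniform. Hoeffding's inequality for each fixed $x$, followed by Markov's inequality, gives
\[
\pi(G_b^c)\le\zeta:=200Km\,e^{-t^2/(32Km^2)} .
\]
We choose $C_3$ so that $t\ge4m$ and $T^2K^2\zeta\le10^{-3}$. Clipping then occurs only where $|X_\theta^{(b)}|>t/4$, and it changes $X_\theta$ by at most $Km$. Hence
\begin{equation}\label{eq:lin}
\bigl|t(Z_\theta-1)-\E_pX_\theta\bigr|\le0.01\qquad\text{for all }\theta\in G_b .
\end{equation}

\textbf{The case $\mu=0$.} For $\theta\in G_b$, \eqref{eq:a} and \eqref{eq:lin} give $Z_\theta^{t/2}\in[0.99,1.01]$ and $a_\theta^{2t}\ge1-10^{-4}$. Let $G=\bigcap_bG_b$, so that $\pi(G^c)\le K\zeta$. Put
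\[
z=\sum_{\theta\in G}\sqrt{\pi(\theta)}\ket\theta(\sqrt{w_\theta}\,\psi)^{\otimes t}.
\]
Then $Dz=0$. The same sum taken over $G_b$ lies in the range of $P_b$, and its squared distance from $z$ is at most $2K\zeta$. By \eqref{eq:Q}, $\langle z,Qz\rangle\le2K^2\zeta$, and so $\langle z,Ez\rangle\le2T^2K^2\zeta$.

We also have $1-\|y\|^2\le K\zeta+10^{-4}$ and $\|y-z\|^2\le K\zeta+2\cdot10^{-4}$. The alarm probability is thus at most
\[
1-\|y\|^2+2\|y-z\|^2+2\langle z,Ez\rangle<1/16 .
\]

\textbf{The case $|\mu_i|\ge\delta$.} The letters are symmetric in sign, so assume $\mu_i\ge\delta$. Let $b$ be the block of $i$. By Lemma~\ref{lem:energy}, the alarm probability is at least $\frac14(1-\|\Pi_{\rm low}y\|^2)$. It suffices to prove $|\langle y,z'\rangle|\le1/2$ for every unit vector $z'$ in the range of $\Pi_{\rm low}$.

Put $z=P_bz'$. From $\langle z',Hz'\rangle\le T^{-2}$, $D\le I$ and \eqref{eq:Q} we get
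\begin{equation}\label{eq:low}
\|z-z'\|=O(1/T),\qquad\langle z,Dz\rangle=O(1/T^2).
\end{equation}
Fix a $b$-fiber inside $G_b$, and let $u$ be as in \eqref{eq:fiber}. We use the subscript $0$ for the label in this fiber with $\theta_b=\bot$, and the subscript $s\in[m]$ for the label with $\theta_b=(i,s)$. Define
\[
v_s=(\sqrt{w_s})^{\otimes t}u,\qquad g_s=\bigl\langle(w_s\psi/Z_s)^{\otimes t},u\bigr\rangle=Z_s^{-t/2}\langle\psi_s^{\otimes t},v_s\rangle .
\]
We claim that
\begin{equation}\label{eq:step}
|g_{s+1}-g_s|^2=O\bigl(Z_s^{-t}\langle v_s,D_sv_s\rangle\bigr)\qquad(0\le s<m).
\end{equation}
To see this, let $\eta=\sqrt{Z_s/w_s}\,w_{s+1}\psi/Z_{s+1}$. Then $g_{s+1}=Z_s^{-t/2}\langle\eta^{\otimes t},v_s\rangle$ and $\langle\psi_s,\eta\rangle=1$. Since $|w_{s+1}-w_s|\le1/t$ pointwise, $\|\eta-\psi_s\|=O(1/t)$. So $\eta^{\otimes t}-\psi_s^{\otimes t}$ is orthogonal to $\psi_s^{\otimes t}$, and its squared norm is $(1+\|\eta-\psi_s\|^2)^t-1=O(1/t)$. The Cauchy--Schwarz inequality and \eqref{eq:gap} now give \eqref{eq:step}, because the factors $1/t$ and $t$ cancel.

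By \eqref{eq:lin}, $t(Z_s-Z_0)\ge s\delta-0.02$. Since $Z_s,Z_0\in[\frac12,\frac32]$, this implies $(Z_0/Z_s)^t\le2e^{-2s\delta/3}$. For $m/2<s\le m$, telescope from $g_0$ to $g_s$ and use \eqref{eq:step} to obtain
\[
|\langle\psi_0^{\otimes t},v_0\rangle|^2=Z_0^t|g_0|^2=O\Bigl(e^{-m\delta/3}\|v_s\|^2+m\sum_{r<m}\langle v_r,D_rv_r\rangle\Bigr).
\]
Average over these $s$ and multiply by $\pi_0$. As $\pi_0\le200Km\,\pi_r$ for all $r$, we get
\[
|\langle\psi_0^{\otimes t},z_0\rangle|^2=O\Bigl(Ke^{-m\delta/3}\sum_{r\le m}\|z_r\|^2+Km^2\sum_{r\le m}\langle z_r,D_rz_r\rangle\Bigr).
\]
Now sum over the fibers inside $G_b$. By \eqref{eq:low}, the total is $O(Ke^{-m\delta/3}+Km^2/T^2)$, which is at most $0.01$ for large $C_1$ and $C_2$.

By Cauchy--Schwarz, the labels in $G_b$ with $\theta_b=\bot$ contribute at most $0.1$ to $|\langle y,z\rangle|$. All other labels have total $\pi$-measure at most $0.01+\zeta$, so they contribute at most $0.11$. Hence $|\langle y,z'\rangle|\le0.21+O(1/T)\le1/2$.

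\textbf{Complexity.} A round uses $O(t+T)=\tO(M^{1/4}/\delta)$ queries.
\end{proof}

\subsection{From One Large Mean to the Fourth Moment}

\begin{lemma}[{\normalfont Fourth-Moment Tester}]\label{lem:four}
One can distinguish $\mu=0$ from $(\frac1M\sum_j\mu_j^4)^{1/4}\ge\delta$ with $\tO(1/\delta)$ queries.
\end{lemma}

\begin{proof}
Let $h=\sum_{s=1}^M1/s$ and $\delta_i=\delta(2^i/h)^{1/4}$. For each integer $0\le i\le\log M$ with $\delta_i\le1$, draw $2^{i+4}$ of the functions uniformly with replacement. Run Algorithm~\ref{alg:max} on them with parameter $\delta_i$, and reduce its error to $1/(10\log(2M))$ by majority vote. Output \textbf{NO} if any of these tests does. Each test costs $\tO(2^{i/4}/\delta_i)=\tO(1/\delta)$ queries, and $\mu=0$ is accepted with probability at least $0.9$.

Suppose $\sum_j\mu_j^4\ge M\delta^4$, and order the means so that $|\mu_1|\ge|\mu_2|\ge\cdots$. Some $s$ has $\mu_s^4\ge M\delta^4/(sh)$, since otherwise the sum would be smaller than $M\delta^4$. Choose $i$ with $2^i\le M/s<2^{i+1}$. Then $|\mu_j|\ge\delta_i$ for all $j\le s$, and in particular $\delta_i\le1$. The $i$th draw misses all these indices with probability at most $(1-2^{-i-1})^{2^{i+4}}\le e^{-8}$. So the output is \textbf{NO} with probability at least $0.9-e^{-8}$.
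\end{proof}

\section{Quantum Complexity of $k$-Wise Closeness Testing}

\subsection{Quantum Upper Bound}\label{sec:upper}

The unitary $U_p\otimes U_q$ is an oracle for the product distribution $p\times q$. Algorithm~\ref{alg:main} applies the fourth-moment tester to it.

\begin{algorithm}[htb]
\caption{Quantum $k$-wise closeness tester.}\label{alg:main}
\begin{algorithmic}[1]
\Require Oracles for $p$ and $q$ over $\{0,1\}^n$; $k\ge2$; $\eps\in(0,1)$.
\Ensure \textbf{YES} if $\dist_k(p,q)=0$, and \textbf{NO} if $\dist_k(p,q)\ge\eps$.
\State For $1\le|S|\le k$, let $f_S(x,y)=(\chi_S(x)-\chi_S(y))/2$.
\State Let $\delta=\eps/(2B_kn^{(k-1)/2})$.
\State Return the answer of the tester of Lemma~\ref{lem:four} on $p\times q$, the functions $f_S$, and $\delta$.
\end{algorithmic}
\end{algorithm}

\begin{restated}[Restatement of Theorem~\ref{thm:upper}]
For every constant $k\ge2$, $k$-wise closeness can be tested with $\tO(n^{(k-1)/2}/\eps)$ quantum queries.
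\end{restated}

\begin{proof}
The mean of $f_S$ is $\mu_S=(\E_p\chi_S-\E_q\chi_S)/2$. If $\dist_k(p,q)=0$, then $\mu=0$.

Suppose $\dist_k(p,q)\ge\eps$. Lemma~\ref{lem:dual} gives $f$ of degree at most $k$ with $\|f\|_\infty\le1$ and $\E_pf-\E_qf\ge\eps$. The exponent conjugate to $2k/(k+1)$ is $r=2k/(k-1)$. By H\"older's inequality and Theorem~\ref{thm:BH},
\[
\eps\le2\sum_{1\le|S|\le k}\hat f(S)\mu_S\le2B_k\|\mu\|_r .
\]
Since $r\le4$ and $(M^n_k)^{1/r}\le n^{(k-1)/2}$, it follows that
\begin{equation}\label{eq:far}
\Bigl(\frac1{M^n_k}\sum_S\mu_S^4\Bigr)^{1/4}\ge\Bigl(\frac1{M^n_k}\sum_S|\mu_S|^r\Bigr)^{1/r}\ge\frac{\eps}{2B_kn^{(k-1)/2}}=\delta .
\end{equation}
Thus Algorithm~\ref{alg:main} is correct, and it makes $\tO(1/\delta)$ queries.
\end{proof}

\paragraph{Discussion}
With Parseval's identity in place of Theorem~\ref{thm:BH}, we get $\|\mu\|_2\ge\eps/2$. The circuits of~\cite{LWL} encode $\|\mu\|_2/\sqrt{M^n_k}$ in an amplitude, which gives the bound $O(n^{k/2}/\eps)$ in Table~\ref{tab}. This amplitude really can be as small as $O(\eps/n^{k/2})$: take $q$ uniform and $p=(1+2\eps\chi_S)q$. The classical upper bound in the table comes from estimating every $\mu_S$ to within $\delta/3$, since \eqref{eq:far} implies $\max_S|\mu_S|\ge\delta$. Finally, for $k=1$ we have $D_1(p,q)=2\max_S|\mu_S|$, and Lemma~\ref{lem:max} gives a tester with $\tO(n^{1/4}/\eps)$ queries.

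\subsection{Quantum and Classical Lower Bounds}

Recall that $\ell^1$-closeness testing on $[N]$ asks to distinguish $p=q$ from $\|p-q\|_1\ge\eps$. The next lemma embeds it into our problem. For a map $a\colon[N]\to\{0,1\}^n$, let $a(p)$ be the distribution of $a_j$ when $j\sim p$.

\begin{lemma}[{\normalfont Random Embedding}]\label{lem:embed}
Let $k\ge2$, $d=\lfloor n/k\rfloor$ and $N\le d^{k-1}$. Let $p,q$ be distributions on $[N]$, and let $a_1,\dots,a_N$ be independent uniform points of $\{0,1\}^n$. With probability $1-O(d^{-1/2})$,
\[
\dist_k(a(p),a(q))\ge\frac{\|p-q\|_1}{8k}.
\]
\end{lemma}

\begin{proof}
Take disjoint sets $I_1,\dots,I_k\subseteq[n]$ of size $d$. Let $c_j=p_j-q_j$ and
\[
g_l(x,y)=\frac1d\sum_{i\in I_l}(-1)^{x_i+y_i},\qquad F(y)=\sum_{j=1}^N\operatorname{sgn}(c_j)\prod_{l=1}^kg_l(a_j,y).
\]
The polynomial $F$ has degree at most $k$.

We first bound $\|F\|_\infty$. For fixed $y$ and uniform $x$, the variables $g_l=g_l(x,y)$ are independent, symmetric and bounded by $1$. They satisfy $\E g_l^2=1/d$ and $\E e^{\lambda g_l}\le e^{\lambda^2/(2d)}$. Averaging the last bound over a Gaussian $\lambda$ gives $\E e^{\gamma g_l^2}\le(1-2\gamma/d)^{-1/2}$ for $0\le\gamma<d/2$. Let $u=g_3\cdots g_k$, with $u=1$ if $k=2$. Then
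\[
\E e^{dg_1g_2u/2}\le\E e^{dg_2^2u^2/8}\le\E(1-u^2/4)^{-1/2}\le1+\tfrac14d^{2-k}.
\]
Multiplying over $j$ gives $\E e^{\pm dF(y)/2}\le e^{d/4}$. So $\Pr[|F(y)|>2k]\le2e^{-kd+d/4}$. Since $F$ depends on only $kd$ bits, a union bound shows that $\|F\|_\infty\le2k$ except with probability $2e^{-\Omega(d)}$.

Next, write $F(a_j)=\operatorname{sgn}(c_j)+\xi_j$. Given $a_j$, the error $\xi_j$ is a sum of fewer than $N$ independent centered terms, each of variance at most $d^{-k}$. Thus $\E|\xi_j|\le d^{-1/2}$. By Markov's inequality, $\sum_jc_jF(a_j)\ge\|c\|_1/2$ except with probability $2d^{-1/2}$.

When both events hold, $D_k(a(p),a(q))\ge\|c\|_1/(4k)$. Lemma~\ref{lem:dual} completes the proof.
\end{proof}

The other ingredient is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:close}
For all sufficiently large $N$ and all $\eps\le1/1200$, $\ell^1$-closeness testing of two unknown distributions on $[N]$ requires $\sqrt N/(\eps\log^{O(1)}(N/\eps))$ quantum queries.
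\end{lemma}

\begin{restated}[Restatement of Theorems~\ref{thm:lower} and~\ref{thm:classical}]
Let $k\ge2$ be constant, $n$ sufficiently large and $\eps\le\eps_k$. Then $k$-wise closeness testing requires $\tOm(n^{(k-1)/2}/\eps)$ quantum queries, and it requires $\Omega(n^{2(k-1)/3}/\eps^{4/3}+n^{(k-1)/2}/\eps^2)$ classical samples.
\end{restated}

\begin{proof}
Let $N=\lfloor n/k\rfloor^{k-1}$. Take a $k$-wise closeness tester and reduce its error to $1/10$. Given $p,q$ on $[N]$, draw a random map $a$ and run the tester on $a(p)$ and $a(q)$. A sample of $a(p)$ costs one sample of $p$. An oracle for $a(p)$ costs one query to $U_p$: compute $a_j$ into a new register, and treat the old registers as the purification.

If $p=q$, then $a(p)=a(q)$. If $\|p-q\|_1\ge8k\eps$, then by Lemma~\ref{lem:embed} the new pair is $\eps$-far with probability $1-o(1)$. We have therefore solved $\ell^1$-closeness testing on $[N]$ with parameter $8k\eps$.

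The quantum bound now follows from Lemma~\ref{lem:close}. The classical bound follows because $\ell^1$-closeness testing with a sufficiently small parameter $\eps'$ requires $\Omega(N^{2/3}/\eps'^{4/3}+\sqrt N/\eps'^2)$ samples~\cite{CDVV}.
\end{proof}

\section{Conclusion and Open Problems}

For each constant $k\ge2$, we have determined the quantum query complexity of $k$-wise closeness testing up to logarithmic factors. Although the property imposes about $n^k$ constraints, testing it costs the same as ordinary closeness testing on $n^{k-1}$ points. Several questions remain.

\begin{itemize}
\item Is Theorem~\ref{thm:classical} tight up to logarithmic factors?
\item Our tester stores many samples, whereas the testers of~\cite{LWL} store one. What is the query complexity when only a constant number of copies of the oracle's registers is available?
\item How many queries are needed to estimate $D_k(p,q)$ to additive error $\eps$?
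\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:close}}\label{app}

As in the classical lower bounds~\cite{Val,CDVV}, we hide a perturbation of light elements behind heavier elements on which $p$ and $q$ agree. Here the heavier elements occur at every scale. As in~\cite{Zha,Bel26}, we treat the random input as a quantum register and read the algorithm's knowledge from its Fourier expansion. We then construct an isometry on that register which nearly carries the run on yes-instances to the run on no-instances.

By padding and rescaling, it suffices to treat the sample space $[N]\times\{\pm1\}$, with $N$ a power of two, and distance $\eps/600$, with $\eps\le1/2$. In this appendix, $A\lesssim B$ means $A\le(\log N)^{O(1)}B$, and $A\approx B$ means $A\lesssim B\lesssim A$.

\paragraph{The hard inputs}
Let $\Lambda=[1/N,2/N]$ be the range of light weights, and put $\eps(w)=\eps\mathbf1_\Lambda(w)$. Define a probability density on $[1/N,1]$ by
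\[
\rho(w)=\frac c{Nw^2}\quad(w\in\Lambda),\qquad\rho(w)=\frac c{Nw^2\log N}\quad(w\notin\Lambda),
\]
where the normalizing constant satisfies $1\le c\le2$. Let $G=\lceil N^2/\eps^2\rceil$. Each \emph{site} $j\in[N]$ independently receives a weight $w_j\sim\rho$, a uniform sign $\sigma_j$, and uniform complex phases $\omega_{jsr}$ for $s=\pm1$ and $r\in[G]$. For $h\in\{0,1\}$ let
\[
\psi^h=\sum_j\psi^h_j,\qquad\psi^h_j=\sum_{s,r}\sqrt{\frac{w_j(1+h\,\eps(w_j)\sigma_js)}{2G}}\;\omega_{jsr}\ket{j,s,r}.
\]
Then $\|\psi^h\|^2=W:=\sum_jw_j\ge1$, and $\E W\le3$.

Let $p$ be the distribution of $(j,s)$ in the state $\psi^h/\sqrt W$, and let $q$ be the distribution of $(j,-s)$. If $h=0$, then $p=q$. Each site is light with probability at least $1/2$. So with probability at least $0.98$, we have $W\le300$ and at least $N/4$ sites are light. In that event $h=1$ gives $\|p-q\|_1=2\sum_j\eps(w_j)w_j/W\ge\eps/600$.

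Let the initial state $\ket\bot$ be orthogonal to all $\ket{j,s,r}$, and put
\[
H_h=\ket{\psi^h}\!\bra\bot+\ket\bot\!\bra{\psi^h}.
\]
Its eigenvalues are $0$ and $\pm\sqrt W$. The reflection that negates the eigenspace of $-\sqrt W$ maps $\ket\bot$ to $\psi^h/\sqrt W$. After copying $(j,s)$ or $(j,-s)$ to a new register, it is an oracle for $p$ or $q$. When $W\le300$, phase estimation implements this reflection to error $\gamma$ using controlled evolution under $\pm H_h$ for time $O(\log(1/\gamma))$.

A tester with $Q$ queries therefore yields an algorithm that interleaves fixed unitaries with such evolutions, for total time $T=O(Q\log(2Q))$. Its average acceptance probabilities for $h=0$ and $h=1$ differ by at least $1/4$. It remains to prove $T\gtrsim\sqrt N/\eps$.

\paragraph{The state space}
Let $\mathcal K$ be the $L^2$-space of functions of the variables $(w,\omega)$ of one site, and let $\mathcal K'$ be that of $(w,\omega,\sigma)$. Let $\Phi^h_t$ be the algorithm's state at time $t$, viewed as a function of the random variables. If $\mathcal A$ is the algorithm's space, then $\Phi_t^0\in\mathcal A\otimes\mathcal K^{\otimes N}$ and $\Phi_t^1\in\mathcal A\otimes\mathcal K'^{\otimes N}$.

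Fourier expansion in $\omega$ splits $\mathcal K$ into \emph{sectors}, one for each monomial $\prod_{s,r}\omega_{sr}^{z_{sr}}$ with integer exponents. Each sector is a copy of $L^2(\rho)$. Write $z_\pm=\sum_rz_{\pm,r}$ and $z=z_++z_-$. A sector is \emph{nonnegative} if all $z_{sr}\ge0$. Regarding $z$ as an operator, define
\[
\mathcal D=2w\partial_w-z,\qquad\mathcal E(f)=\|zf\|^2+\|w^{-1/2}\mathcal Df\|^2 .
\]
For $f=w^{z/2}P(w)$ in a single sector, with all integrals over $[1/N,1]$,
\begin{equation}\label{eq:norms}
N\|f\|^2\approx\int w^{z-2}|P|^2\,dw,\qquad N\mathcal E(f)\approx\int\bigl(z^2w^{z-2}|P|^2+w^{z-1}|P'|^2\bigr)\,dw .
\end{equation}
A subscript $j$ means that an operator or a quadratic form acts on site $j$.

\begin{lemma}\label{lem:growth}
Let $\Phi^+$ be the part of $\Phi^0_t$ in which every site is in a nonnegative sector. Then $\|\Phi_t^0-\Phi^+\|\le t/\sqrt G$ and $\sum_j\mathcal E_j(\Phi^+)\le7t^2$.
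\end{lemma}

\begin{proof}
The operator $H_0$ leaves the nonnegative sectors only by lowering one exponent from $0$ to $-1$, with amplitude at most $G^{-1/2}$. The resulting monomial identifies the lowered exponent, so different transitions have orthogonal images. This block of $H_0$ thus has norm at most $G^{-1/2}$, which gives the first bound.

The operator $z_j$ is $-i$ times the derivative along a common rotation of the phases of site $j$. Hence $z_j$ and $\mathcal D_j$ obey the product rule. We have $\mathcal D(\sqrt w\,\omega_{sr})=0$ and $\mathcal D(\sqrt w\,\bar\omega_{sr})=2\sqrt w\,\bar\omega_{sr}$, so $\mathcal D_jH_0=2\ket\bot\!\bra{\psi_j^0}$.

Apply $w_j^{-1/2}\mathcal D_j$ to the Schr\"odinger equation and stack the resulting equations over $j$. The vectors $\psi^0_j/\sqrt{w_j}$ are orthonormal, so the stacked source term has norm at most $2$. By Duhamel's formula, $\sum_jw_j^{-1}\|\mathcal D_jΦ^0_t\|^2\le4t^2$ for every value of the random variables.

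Likewise $(\sum_jz_j)H_0$ has norm $\sqrt W$, so $\|\sum_jz_j\Phi^0_t\|^2\le t^2\E W\le3t^2$. All these operators preserve sectors, and $\sum_jz_j^2\le(\sum_jz_j)^2$ on $\Phi^+$. Adding the two estimates proves the second bound.
\end{proof}

Let $V_0\colon\mathcal K\to\mathbb C^{2G}\otimes\mathcal K$ and $V_1\colon\mathcal K'\to\mathbb C^{2G}\otimes\mathcal K'$ be multiplication by the one-site vectors $\psi^0_j$ and $\psi_j^1$.

\begin{lemma}\label{lem:site}
There are an isometry $\Gamma\colon\mathcal K\to\mathcal K'$ with $\Gamma1=1$, and an operator $\Delta$ with $V_1\Gamma-\Gamma V_0=\Gamma\Delta$, such that:
\begin{enumerate}
\item[(a)] $\|\Delta\|\lesssim\eps/\sqrt N$ and $\|V_1^\dagger\Gamma-\Gamma V_0^\dagger\|\lesssim\eps/\sqrt N$;
\item[(b)] $\|\Delta f\|\lesssim(\eps^2/N)\,\mathcal E(f)^{1/2}$ for smooth $f$ supported on nonnegative sectors.
\end{enumerate}
\end{lemma}

\begin{proof}
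We take $\Gamma=JR$. The isometry $J$ attaches the posterior distribution of $\sigma$, and the unitary $R$ corrects the sectors with $z=2$.

\textbf{The isometry $J$.} On each sector put
\[
L_\sigma=(1+\eps(w)\sigma)^{z_+}(1-\eps(w)\sigma)^{z_-},\qquad L=\E_\sigma L_\sigma,\qquad Jf=\sqrt{L_\sigma/L}\,f .
\]
Let $L^{(s)}$ be the value of $L$ after $z_s$ is raised by one. Then
\[
L^{(s)}/L=1+s\,\eps(w)\tanh\bigl((z_+-z_-)\operatorname{artanh}\eps\bigr),
\]
and therefore
\begin{equation}\label{eq:ratio}
|L^{(s)}/L-1|\le\min\{\eps,\,2\eps^2|z_+-z_-|\}\,\mathbf1_\Lambda .
\end{equation}
Let $\widetilde V$ be $V_0$ with its $(s,r)$ component multiplied by $\sqrt{L^{(s)}/L}$. Substitution gives $V_1J=J\widetilde V$. By \eqref{eq:ratio}, $\|\widetilde V-V_0\|=O(\eps/\sqrt N)$.

Each output sector of $V_1^\dagger J-JV_0^\dagger$ receives $2G$ input components, one for each $(s,r)$, and these inputs feed no other sector. The $(s,r)$ component is multiplied by
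\[
\sqrt{\frac w{2G}}\sqrt{\frac{L_\sigma}L}\Bigl((1+\eps(w)\sigma s)\sqrt{L/L^{(s)}}-1\Bigr).
\]
The bracket is $O(\eps(w))$, so Cauchy--Schwarz gives $\|V_1^\dagger J-JV_0^\dagger\|=O(\eps/\sqrt N)$.

\textbf{The unitary $R$.} Let $R$ be the identity except on sectors with $z_\pm\ge0$ and $z=2$. On such a sector $L=1\pm\eps^2\mathbf1_\Lambda$. Write $f=wP$, and regard $P$ as an element of $L^2(\nu)$, where $d\nu=Nw^2\rho(w)\,dw\approx dw$. Norms of functions $P$ below are taken in $L^2(\nu)$.

Let $\ell=\log N-1$, $I_i=[1/N,2^{-i}]$ for $0\le i\le\ell$, and $I_{-1}=I_0$. Thus $I_\ell=\Lambda$. Put $\nu_i=\nu(I_i)$ and $c_i=\nu(I_{i-1}\setminus I_i)$. Define the Haar functions
\[
e_0=\nu_0^{-1/2},\qquad e_i=\sqrt{\frac{c_i}{\nu_i\nu_{i-1}}}\,\mathbf1_{I_i}-\sqrt{\frac{\nu_i}{c_i\nu_{i-1}}}\,\mathbf1_{I_{i-1}\setminus I_i}\quad(1\le i\le\ell).
\]
They form an orthonormal basis of the functions that are constant on $\Lambda$ and on each $I_{i-1}\setminus I_i$. Define $\tilde e_i$ in the same way from the measure $L\nu$. The functions $\sqrt L\,\tilde e_i$ form another orthonormal basis of the same subspace of $L^2(\nu)$. Set $Re_i=\sqrt L\,\tilde e_i$, and let $R$ fix the orthogonal complement. If $P^\perp$ is the component of $P$ in that complement, then
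\begin{equation}\label{eq:R}
RP-\sqrt L\,P=\sqrt L\sum_{i=0}^\ell\langle e_i,P\rangle(\tilde e_i-e_i)+(1-\sqrt L)P^\perp .
\end{equation}
The last term lives on $\Lambda$, where $P^\perp$ is $P$ minus its average over $\Lambda$.

Passing from $\nu$ to $L\nu$ fixes each $c_i$ and changes $\nu_i\approx2^{-i}$ by $\pm\eps^2\nu(\Lambda)$. Hence
\begin{equation}\label{eq:haar}
\|\tilde e_i-e_i\|\lesssim\eps^22^i/N .
\end{equation}

\textbf{Proof of (a).} Both $J$ and $R$ fix the constant function. The required identity holds with $\Delta=R^\dagger(\widetilde VR-RV_0)$. The functions $e_i$ and $\tilde e_i$ are supported where $w\le2^{1-i}$. So \eqref{eq:R} and \eqref{eq:haar} give
\[
\|\sqrt w\,(R-I)\|+\|(R-I)\sqrt w\|\lesssim\eps^2/\sqrt N .
\]
The operator $V_0$ is $\sqrt w$ times an isometry that commutes with $\sqrt w$. Hence the commutators of $R$ with $V_0$ and with $V_0^\dagger$ have norm $\lesssim\eps^2/\sqrt N$. Together with the two norm bounds for $J$, this proves (a).

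\textbf{Proof of (b).} Different sectors have orthogonal images under $\Delta$. So let $f=w^{z/2}P$ lie in one nonnegative sector. Note that $L=1$ on nonnegative sectors with $z\le1$. There are four cases.

\begin{itemize}
\item $z=0$. Here $\Delta f=0$.

\item $z=1$. Here $N\|\Delta f\|^2$ is the average of $\|RP-\sqrt LP\|^2$ over the target sectors. For $i\ge1$, the function $e_i$ has mean zero and lives on an interval of length at most $2^{1-i}$. So $|\langle e_i,P\rangle|\lesssim2^{-i}\|P'\|$ by the Poincar\'e inequality. Similarly $\|P^\perp\mathbf1_\Lambda\|\lesssim\|P'\|/N$. Now \eqref{eq:R} and \eqref{eq:haar} give
\[
\|RP-\sqrt LP\|\lesssim(\eps^2/N)(\|P\|+\|P'\|),
\]
and (b) follows from \eqref{eq:norms}.

\item $z=2$. Here $N\|\Delta f\|^2$ is the average over $s$ of the squared norm of
\[
\sqrt w\Bigl(\sqrt{L^{(s)}/L}\,(RP-\sqrt LP)+(\sqrt{L^{(s)}}-1)P\Bigr).
\]
We have $|L^{(s)}-1|=O(\eps^2)\mathbf1_\Lambda$, $|\langle e_i,P\rangle|\lesssim2^{-i/2}\|P\|_\infty$ and $\|P\mathbf1_\Lambda\|\lesssim\|P\|_\infty/\sqrt N$. By \eqref{eq:R} and \eqref{eq:haar}, the displayed function has norm $\lesssim(\eps^2/N)\|P\|_\infty$. Finally, Cauchy--Schwarz gives
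\[
\|P\|_\infty\lesssim\|P\|+\int|P'|\,dw\le\|P\|+\Bigl(\ln N\int w|P'|^2\,dw\Bigr)^{1/2}\lesssim\sqrt{N\mathcal E(f)} .
\]

\item $z\ge3$. Now $R$ is the identity on both the source and the target. By \eqref{eq:ratio} and $w\le2/N$ on $\Lambda$,
\[
N\|\Delta f\|^2\lesssim\frac{\eps^4z^2}{N^2}\int_\Lambda w^{z-3}|P|^2\,dw .
\]
Let $Y=(1-w)P$. Since $Y(1)=0$, integration by parts gives
\[
(z-2)\int w^{z-3}|Y|^2\,dw\le2\int w^{z-2}|Y||Y'|\,dw .
\]
Cauchy--Schwarz then yields Hardy's inequality,
\[
(z-2)^2\int w^{z-3}|Y|^2\,dw\le4\int w^{z-1}|Y'|^2\,dw\lesssim N\mathcal E(f).
\]
As $z\le3(z-2)$ and $|P|\le2|Y|$ on $\Lambda$, this proves (b).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Let $\boldsymbol\Gamma=\Gamma^{\otimes N}$, $\Phi=\Phi^0_t$ and $S=\sum_j\|\Delta_j\Phi\|^2$. Apply Lemma~\ref{lem:site}(b) to $\Phi^+$ and Lemma~\ref{lem:site}(a) to $\Phi-\Phi^+$. By Lemma~\ref{lem:growth} and the choice of $G$,
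\[
\sqrt S\lesssim\eps^2t/N+\eps t/\sqrt G\lesssim\eps^2t/N .
\]

We bound the two halves of $(H_1\boldsymbol\Gamma-\boldsymbol\Gamma H_0)\Phi$. In the half coming from $\ket\psi\!\bra\bot$, different sites produce orthogonal states of the query register. Its squared norm is therefore at most $S$.

The half coming from $\ket\bot\!\bra\psi$ is a sum over sites $j$. The $j$th term applies $V_1^\dagger\Gamma-\Gamma V_0^\dagger$ at site $j$, and $\Gamma$ at every other site, to the part $\Phi_j$ of $\Phi$ whose query register names $j$. In the squared norm of this sum, the diagonal terms total $\lesssim\eps^2/N$ by Lemma~\ref{lem:site}(a).

For the cross terms we use $\Gamma^\dagger(V_1^\dagger\Gamma-\Gamma V_0^\dagger)=\Delta^\dagger$. Index the components of $\Delta_j$ and $\Phi_j$ by $a=(s,r)$. Operators on different sites commute, so the cross terms equal
\[
\sum_{j\ne l}\sum_{a,a'}\langle\Delta_{ja}^\dagger\Phi_{ja},\Delta_{la'}^\dagger\Phi_{la'}\rangle=\sum_{j\ne l}\sum_{a,a'}\langle\Delta_{la'}\Phi_{ja},\Delta_{ja}\Phi_{la'}\rangle .
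\]
By Cauchy--Schwarz this is at most $S$ in absolute value. Altogether,
\[
\|(H_1\boldsymbol\Gamma-\boldsymbol\Gamma H_0)\Phi_t^0\|\lesssim\frac\eps{\sqrt N}+\frac{\eps^2t}N ,
\]
and a control qubit or a change of sign does not increase this norm.

The isometry $\boldsymbol\Gamma$ commutes with the algorithm's own unitaries, and $\boldsymbol\Gamma\Phi_0^0=\Phi_0^1$. Duhamel's formula gives
\[
\|\Phi^1_T-\boldsymbol\Gamma\Phi^0_T\|\lesssim\frac{T\eps}{\sqrt N}+\Bigl(\frac{T\eps}{\sqrt N}\Bigr)^2 .
\]
Since $\boldsymbol\Gamma$ does not act on $\mathcal A$, the states $\boldsymbol\Gamma\Phi_T^0$ and $\Phi_T^0$ have the same acceptance probability. An acceptance gap of $1/4$ thus forces the left side to be at least $1/8$. Hence $T\gtrsim\sqrt N/\eps$. As $T=O(Q\log(2Q))$, the lemma follows.
\end{proof}

\end{document}
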